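\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}
\usepackage[ruled]{algorithm2e}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{question}{Question}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\pa}{\mathrm{pa}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\fa}{\mathrm{fa}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\Pmix}{\mathbb{P}_{mix}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}

\title{Disentangling Mixtures of Causal Interventions Without Exclusion}
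\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An experiment whose targets vary from unit to unit produces a mixture of interventional distributions. Kumar and Sinha identified such mixtures on a known causal Bayesian network by assuming that every variable has a value that no intervention uses. This \emph{exclusion} assumption fails as soon as one target is randomized over all its values. We determine what can be identified without it. For any collection of possible target sets that is closed under subsets, the interventions on a variable are identifiable if and only if that variable cannot be set together with all of its parents. The number of components and the joint law of the assigned values are unrestricted. We prove this criterion for all linear Gaussian networks, for a class of polynomial additive-noise networks, and for almost all discrete networks with enough states relative to their degrees. For bounded in-degree we find the number of states needed for full recovery, up to a constant factor. On well-conditioned networks of bounded degree, $O(\epsilon^{-2}\log n)$ samples estimate all identifiable intervention rates of the $n$ variables to within $\epsilon$.
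\end{abstract}

\section{Introduction}

\textbf{Motivation:} A gene-editing experiment rarely does the same thing to every cell. It may hit unintended sites, and different ones in different cells. The cells carry no record of what was done to them, so the data follow a mixture. Kumar and Sinha \cite{KS} modelled this as a mixture of perfect interventions on a known causal Bayesian network (CBN) and asked when the components can be recovered. They showed that recovery can fail on a single node. They then proved that it succeeds on positive discrete networks under \emph{exclusion}: each variable has a value to which it is never set.

Exclusion rules out the standard hard intervention of causal discovery, which draws the target from a distribution of full support \cite{HB}. It also gains nothing from the edges of the network, since it is the same condition on every graph. Yet a perfect intervention cuts edges, and the one-node counterexample has no edge to cut. This suggests that the graph itself could supply the missing information.

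\begin{question}
If interventions may use every value, which part of a mixture is determined by its distribution?
\end{question}

\textbf{Our Contributions:} First, we give an exact answer, one node at a time (Theorem \ref{thm:main}). An intervention that sets a node and all its parents can imitate the mechanism of that node. For the networks of Assumption \ref{assm:rich}, this is the only obstruction. Interventions on the nodes where it cannot occur are jointly identifiable, with their values and effects, whatever is done to the other nodes. For linear Gaussian networks this holds for all nonzero edge weights, with no faithfulness or genericity condition. Second, we show that discrete variables need a minimum number of states (Theorem \ref{thm:states}). If at most $\lambda$ children of a node are hit at once and the in-degree is bounded, the threshold for full recovery is $\Theta(\lambda)$. With $(\lambda+1)^2$ states we also obtain a polynomial-time algorithm. Third, we show that intervention rates are expectations of local statistics. This gives a sample bound that is logarithmic in the size of the network and independent of the number of components (Theorem \ref{thm:samples}).

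\textbf{Related Prior Work:} The closest work is \cite{KS}, from which we take the problem and the idea of lifting targets along a topological order. Kumar, Shiragur and Uhler \cite{KSU} recover a fixed number of single-node interventions in a linear Gaussian model, using results on Gaussian mixtures. They allow soft interventions and do not need the graph. Our components may have many targets and arbitrary non-Gaussian values, so finite-mixture theory does not apply to them. Gordon et al.\ \cite{GMRS} identify mixtures of Bayesian networks with unknown mechanisms on a sparse graph that is large relative to the number of components. Saeed et al.\ \cite{SPU} use conditional independences to detect nodes whose mechanisms vary. Suhr et al.\ \cite{SKV} identify intervention probabilities in a Bernoulli model of anomalies, under the hypothesis that selected mixture weights are determined. To our knowledge, no necessary and sufficient criterion was known for multi-target mixtures with unrestricted values.

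Our proofs use several known ideas. The first-order operators of Section \ref{sec:poly} are adjoints of Stein operators \cite{Stein}, and we study them with elementary facts about the Weyl algebra \cite{Cou}. Second derivatives of a log-density are used to find causal structure in \cite{Rol}. Proving generic identifiability from one special parameter value is the method of \cite{AMR}. The choice of norms in Appendix \ref{app:linear} is inspired by the tensor product theorem for filtered vector spaces \cite{FW}.

\section{Preliminaries}

\textbf{Notation:} We write $[n]=\{1,\dots,n\}$. The variable $V_i$ takes values in $C_i$, which is either $\mathbb{R}$ or a finite set of size $k_i$. Accordingly, $dv_i$ is Lebesgue or counting measure. For $T\subseteq[n]$ we put $C_T=\prod_{i\in T}C_i$ and $v_T=(v_i)_{i\in T}$.

\textbf{Bayesian Network:} The nodes $[n]$ of a directed acyclic graph are numbered in topological order. Node $i$ has parents $\pa(i)$, children $\ch(i)$ and \emph{family} $\fa(i)=\pa(i)\cup\{i\}$. In-degrees are at most $d$, where $d\ge1$, and total degrees are at most $\Delta$. Distances ignore edge directions. Each node has a known mechanism, a conditional density $p_i(v_i\mid v_{\pa(i)})$. For discrete networks, a property holds for \emph{generic} mechanisms if it fails only on a Lebesgue-null set of conditional probability tables.

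\textbf{Interventions:} A \emph{target} is a value $t\in C_T$ of a \emph{target set} $T$. Nodes outside $T$ are \emph{free}. The distribution $\mathbb{P}_t$ under $do(V_T=t)$ is obtained by replacing the mechanisms of $T$ with a point mass at $t$. We let $\cW_T$ be the vector space of measures
\[
\mu(dv_T)\prod_{i\notin T}p_i(v_i\mid v_{\pa(i)})\,dv_i ,
\]
where $\mu$ is a finite signed measure on $C_T$. Integrating out the free variables in reverse order shows that $\mu$ is the marginal of this measure on $C_T$.

\section{Problem Formulation and Main Theorem}

\begin{definition}[Mixture of Interventions]
A \emph{menu} is a nonempty collection $\cK$ of subsets of $[n]$ that is closed under taking subsets. A \emph{mixture over $\cK$} is a collection $\pi=(\pi_T)_{T\in\cK}$ of nonnegative measures $\pi_T$ on $C_T$ whose masses sum to one. It defines a random target set $\bm{T}$ and an observation $\bm{V}$ by
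\[
\Pr[\bm{T}=T,\ \bm{V}\in dv]=\pi_T(dv_T)\prod_{i\notin T}p_i(v_i\mid v_{\pa(i)})\,dv_i .
\]
The law of $\bm{V}$ is denoted $\Pmix$. A quantity is \emph{identifiable} if it agrees for any two mixtures over $\cK$ with the same $\Pmix$.
\end{definition}

For discrete variables this is the model of \cite{KS}. The menu records which sets might be hit. It is closed under subsets because any single hit can fail. One kind of ambiguity is present in every network.

\begin{example}\label{ex:family}
Suppose that $\fa(i)\in\cK$, and fix $x\in C_{\pa(i)}$. One mixture always sets $\pa(i)$ to $x$ and leaves $i$ free. Another sets $\pa(i)$ to $x$ and also sets $i$, to a value drawn from $p_i(\cdot\mid x)$. The two have the same $\Pmix$, but $\Pr[i\in\bm{T}]$ is $0$ in the first and $1$ in the second. The counterexample of \cite{KS} is the case $\pa(i)=\varnothing$.
\end{example}

\begin{definition}[Guarded Nodes]
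Node $i$ is \emph{guarded} if $\fa(i)\notin\cK$, that is, if at least one parent of $i$ is free whenever $i$ is set. The set of guarded nodes is denoted $I$.
\end{definition}

\begin{remark}
The free parent is unknown and may differ between units. If no unit receives more than $r$ hits, then every node with at least $r$ parents is guarded. A root is guarded only if it is never set.
\end{remark}

A free parent helps only if the child really depends on it. We therefore need a condition on the mechanisms.

\begin{assumption}[Richness]\label{assm:rich}
One of the following holds.
\begin{itemize}
\item[(P)] The variables are real and $V_i=f_i(V_{\pa(i)})+N_i$, with independent noises $N_i$ of density $e^{-g_i}$. Both $f_i$ and $g_i$ are polynomials. For each $j\in\pa(i)$, the function $f_i$, viewed as a polynomial in $v_j$, has positive degree and a constant leading coefficient.
\item[(D)] The variables are discrete, the mechanisms are generic, and every guarded node $i$ satisfies
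\begin{equation}\label{eq:count}
\sum_{j\in\fa(i)}\frac{K_j}{k_j}\le1,\qquad\text{where } K_j=\bigl|\{T\cap\ch(j):T\in\cK\}\bigr| .
\end{equation}
\end{itemize}
\end{assumption}

\begin{remark}
Case (P) contains every linear Gaussian network with nonzero edge weights. It also allows $f_i$ to be any sum of nonconstant polynomials of the individual parents, or a generic polynomial of given degree. Inequality \eqref{eq:count} holds for every menu once each variable has $(d+1)2^{\Delta}$ states, regardless of $n$.
\end{remark}

\begin{theorem}\label{thm:main}
Let a CBN and a menu $\cK$ satisfy Assumption \ref{assm:rich}.
\begin{enumerate}
\item The probability $\Pr[i\in\bm{T}]$ is identifiable if and only if node $i$ is guarded.
\item The whole joint law of $(\bm{T}\cap I,\bm{V})$ is identifiable.
\item The mixture $\pi$ is identifiable if and only if $\cK$ contains no family.
\end{enumerate}
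\end{theorem}

For Part 3, far fewer states suffice than \eqref{eq:count} requires, but some lower bound on their number is unavoidable. For $\lambda\ge1$, let $\cK_\lambda$ be the menu of all sets that contain no family and at most $\lambda$ children of any one node.

\begin{theorem}\label{thm:states}
Consider mixtures over $\cK_\lambda$ on a CBN whose variables have $k\ge2$ states each.
\begin{enumerate}
\item If $k\ge\min\{(\lambda+1)^2,\,(4\lambda+1)d\}$, then $\pi$ is identifiable for generic mechanisms.
\item If $k\ge(\lambda+1)^2$, then for generic mechanisms Algorithm \ref{alg} recovers $\pi$ with $(nmk)^{O(1)}$ arithmetic operations and queries to the mechanisms and to the marginals of $\Pmix$. Here $m$ is the number of targets of positive weight.
\item If $k\le\lambda$, there is a graph with $d=1$ on which $\pi$ is not identifiable for any choice of mechanisms.
\end{enumerate}
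\end{theorem}

\section{Proof of Main Theorem}\label{sec:proof}

Example \ref{ex:family} proves the ``only if'' statements. The ``if'' statements follow from Part 2, because $\pi_T$ is a marginal of $\Pr[\bm{T}=T,\bm{V}\in\cdot\,]$. So we prove Part 2. Lemmas not proved here are proved in Appendix \ref{app:main}.

A \emph{separator} for node $i$ is a linear operator $\Lambda_i$ such that, for every $T\in\cK$ and $w\in\cW_T$,
\[
\Lambda_iw=w\ \text{ if } i\in T,\qquad \Lambda_iw=0\ \text{ if } i\notin T .
\]
If every guarded node has a separator, then for all $S\subseteq I$,
\[
\Pr[\bm{T}\cap I=S,\ \bm{V}\in\cdot\,]=\prod_{i\in S}\Lambda_i\prod_{i\in I\setminus S}(1-\Lambda_i)\ \Pmix ,
\]
which gives Part 2. It remains to construct the separators.

\subsection{Polynomial Networks}\label{sec:poly}

We find differential equations that each component satisfies whatever values it assigns. We then show that the equations of components that set a guarded node are incompatible with those of components that leave it free.

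Let $\cA$ be the algebra of differential operators on $\mathbb{R}^n$ with polynomial coefficients. It acts on Schwartz distributions, and so can be applied to measures. The function $h_T=\sum_{i\notin T}\log p_i$ is a polynomial. For $j\notin T$ define
\[
D_{T,j}=e^{h_T}\,\partial_j\,e^{-h_T}=\partial_j-(\partial_jh_T)\in\cA ,
\]
and let $J_T=\sum_{j\notin T}\cA D_{T,j}$ be the left ideal they generate. An operator is \emph{locally nilpotent} on a module if each element is killed by some power of it. A left $\cA$-module has \emph{type $T$} if every $D_{T,j}$, $j\notin T$, is locally nilpotent on it. This property passes to submodules and quotients.

\begin{lemma}\label{lem:type}
Every operator in $J_T$ kills $\cW_T$, and the module $\cA/J_T$ has type $T$.
\end{lemma}

Two sets \emph{conflict} if some node belongs to exactly one of them and has a parent outside that one. Such a node is a \emph{witness}. The causal structure enters through the next lemma.

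\begin{lemma}\label{lem:conflict}
If $T$ and $T'$ conflict, then every module that has both type $T$ and type $T'$ is zero.
\end{lemma}

Subspaces that are pairwise independent can still satisfy a joint linear relation. Lemma \ref{lem:conflict} concerns all modules, and this makes it strong enough to separate whole collections.

\begin{lemma}\label{lem:glue}
Let $\cT_0,\cT_1$ be collections of target sets such that every member of $\cT_0$ conflicts with every member of $\cT_1$. Then some $\Lambda\in\cA$ is zero on $\cW_T$ for all $T\in\cT_0$ and is the identity on $\cW_T$ for all $T\in\cT_1$.
\end{lemma}

\begin{proof}
We may assume that both collections are nonempty. Put $J^a=\bigcap_{T\in\cT_a}J_T$ for $a=0,1$. Suppose that $J^0+J^1\ne\cA$. Then $J^0+J^1$ lies in a maximal left ideal, so some nonzero simple module $M$ is a quotient of both $\cA/J^0$ and $\cA/J^1$.

The module $\cA/J^a$ embeds in $\bigoplus_{T\in\cT_a}\cA/J_T$. A simple subquotient of a finite direct sum is a subquotient of one summand. Indeed, if $N\subseteq N_1\oplus N_2$ maps onto $M$, then either $N\cap N_1$ maps onto $M$ or the map factors through the image of $N$ in $N_2$. By Lemma \ref{lem:type}, $M$ therefore has type $T$ for some $T\in\cT_0$ and type $T'$ for some $T'\in\cT_1$. This contradicts Lemma \ref{lem:conflict}.

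Hence there is $\Lambda\in J^0$ with $1-\Lambda\in J^1$. By Lemma \ref{lem:type} it has the required properties.
\end{proof}

Now let $i$ be guarded. Put $\cT_1=\{T\in\cK:i\in T\}$ and $\cT_0=\cK\setminus\cT_1$. Every member of $\cT_1$ omits a parent of $i$, so $i$ is a witness for each pair. Lemma \ref{lem:glue} gives a separator, which completes case (P). Appendix \ref{app:example} computes one explicitly.

\begin{remark}
In case (P) the argument also settles collections $\cT$ that are not closed under subsets. Mixtures with target sets in $\cT$ are identifiable if and only if every two members of $\cT$ conflict. Sufficiency follows from Lemma \ref{lem:glue} with $\cT_1=\{T\}$ and $\cT_0=\cT\setminus\{T\}$. Conversely, suppose that $T\ne T'$ do not conflict. Then the mechanisms of $T\setminus T'$ involve only $v_T$, so an intervention on $T\cap T'$ has the same law as a randomized intervention on $T$. By symmetry it also has the law of one on $T'$.
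\end{remark}

\subsection{Discrete Networks}\label{sec:discrete}

Fix a guarded node $i$ and values for all variables outside $\fa(i)$. Functions of $v$ restrict to functions on this \emph{slice}, which we identify with $\Omega=C_{\fa(i)}$. Define two subspaces of $\mathbb{R}^\Omega$:
\begin{align*}
\cN&=\mathrm{span}\Bigl\{u\prod_{c\in\ch(i)\setminus T}p_c\ :\ i\notin T\in\cK,\ \ u\text{ does not depend on }v_i\Bigr\},\\
\cH&=\mathrm{span}\Bigl\{u\,p_j\prod_{c\in\ch(j)\setminus T}p_c\ :\ i\in T\in\cK,\ \ j\in\pa(i)\setminus T,\ \ u\text{ does not depend on }v_j\Bigr\}.
\end{align*}
An element of $\cW_T$ depends on a free variable $v_j$ only through the mechanisms of $j$ and of its free children. So its restriction lies in $p_i\cN$ when $i\notin T$. Since $i$ is guarded, its restriction lies in $\cH$ when $i\in T$. Neither $\cN$ nor $\cH$ involves $p_i$, and \eqref{eq:count} gives
\begin{equation}\label{eq:dim}
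\dim\cN+\dim\cH\le|\Omega|\sum_{j\in\fa(i)}K_j/k_j\le|\Omega| .
\end{equation}
These spaces are far from arbitrary, but a symmetry argument shows that the dimension count is enough.

\begin{lemma}\label{lem:matroid}
For generic mechanisms, $p_i\cN\cap\cH=\{0\}$.
\end{lemma}

There are finitely many slices, so generically this holds on all of them. On each slice let $\Lambda_i$ be the identity on $\cH$, zero on $p_i\cN$, and zero on the orthogonal complement of their sum. This is a separator, and Theorem \ref{thm:main} is proved. \qed

\medskip
The map on a slice depends only on variables within distance three of $i$. For a given network, the conclusion of Lemma \ref{lem:matroid} can thus be checked by local rank computations.

\section{The Number of States}\label{sec:states}

We now prove Theorem \ref{thm:states}. Its two lemmas are proved in Appendix \ref{app:states}. Call a target \emph{allowed} if its target set lies in $\cK_\lambda$.

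\begin{lemma}\label{lem:points}
Let $k\ge(\lambda+1)^2$. From the graph and an allowed target $t$ one can compute, in polynomial time, a configuration $v^t\in C_{[n]}$ with the following property. For generic mechanisms, the matrix $(\mathbb{P}_s(v^t))_{s,t\in\cL}$ is invertible for every set $\cL$ of allowed targets.
\end{lemma}

\begin{lemma}\label{lem:linear}
Let $k\ge(4\lambda+1)d$. For generic mechanisms, the distributions $\mathbb{P}_t$ of the allowed targets are linearly independent.
\end{lemma}

Part 1 follows at once from these lemmas. For Part 2, the marginal of $\Pmix$ on $[l]$ is a mixture on the network induced on $[l]$. Its targets are the restrictions of the original ones, so they are allowed and number at most $m$. Suppose that $\cL_{l-1}$ in Algorithm \ref{alg} is the set of targets of the marginal on $[l-1]$. Then $\cL$ contains all targets of the marginal on $[l]$, and $|\cL|\le m(k+1)$. The true weights solve the linear system, and by Lemma \ref{lem:points} they are its only solution. Induction on $l$ proves Part 2.

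\begin{algorithm}[t]
\caption{DISENTANGLE-GUARDED}\label{alg}
Let $\cL_0$ contain only the empty target\;
\For{$l=1,\dots,n$, working in the network induced on $[l]$}{
Extend each member of $\cL_{l-1}$ by leaving $l$ free or by setting it to one of its $k$ values\;
Let $\cL$ be the set of those extensions that are allowed\;
Solve $\sum_{s\in\cL}x_s\,\mathbb{P}_s(v^t)=\Pmix(v^t)$ for $t\in\cL$, and put $\cL_l=\{s\in\cL:x_s>0\}$\;
}
\Return{$\{(s,x_s):s\in\cL_n\}$}
\end{algorithm}

For Part 3, take a root $0$ with states $1,\dots,k$ and with children $1,\dots,k$. Since $k\le\lambda$, every set of children lies in $\cK_\lambda$. At child $c$, give weight $1$ to leaving $c$ free and weight $-p_c(y\mid v_0=c)$ to setting it to $y$. Let $\nu(t)$ be the product of these weights over the children. Then
\[
\sum_t\nu(t)\,\mathbb{P}_t(v)=p_0(v_0)\prod_{c=1}^k\bigl(p_c(v_c\mid v_0)-p_c(v_c\mid c)\bigr)=0 ,
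\]
because the factor with $c=v_0$ vanishes. The signed measure $\nu$ is nonzero and has total mass zero. Its positive and negative parts, once normalized, are distinct mixtures with the same $\Pmix$. \qed

\section{Finite Sample Guarantee}\label{sec:samples}

To estimate from samples we need a quantitative form of richness. It involves only small neighbourhoods of the network.

\begin{assumption}[Local Conditioning]\label{assm:cond}
For some $B\ge1$, one of the following holds.
\begin{itemize}
\item[(G)] The network is linear Gaussian, with $V_i=b_{i0}+\sum_{j\in\pa(i)}b_{ij}V_j+N_i$ and centred noise of variance $\sigma_i^2$. All $|b_{ij}|$ and $\sigma_i^{-2}$ are at most $B$. For every edge $j\to i$ and all choices of $s_c\in\{-1,0,1\}$,
\begin{equation}\label{eq:gap}
\Bigl|\frac{b_{ij}}{\sigma_i^2}+\sum_{c\in\ch(i)\cap\ch(j)}s_c\frac{b_{ci}b_{cj}}{\sigma_c^2}\Bigr|\ge\frac1B .
\end{equation}
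\item[(D$'$)] The variables have at most $B$ states, and the separators of Section \ref{sec:discrete} exist and have $\ell_1$ operator norm at most $B$.
\end{itemize}
\end{assumption}

If the graph has no triangles, the sum in \eqref{eq:gap} is empty, and the condition says only that no edge is too weak.

\begin{theorem}\label{thm:samples}
For every $r\ge1$ there are constants $M=M(\Delta,r)$ and $C=C(\Delta,r,B)$ with the following property. Let Assumption \ref{assm:cond} hold, let $\pi$ be any mixture over $\cK$, and in case (G) suppose that $\E|V_l|^M\le B$ for all $l$. For $\epsilon,\delta\in(0,1/2)$, each of the following can be done with probability at least $1-\delta$.
\begin{enumerate}
\item From $C\epsilon^{-2}\log(n/\delta)$ samples, estimate $\Pr[S\subseteq\bm{T}]$ to within $\epsilon$, simultaneously for all $S\subseteq I$ with $|S|\le r$.
\item If $\bm{T}\cap I$ takes at most $m$ values, each of size at most $r$, estimate its law to within $\epsilon$ in $\ell_1$. This uses $N=Cm^2\epsilon^{-2}\log(n/\delta)$ samples and time $C(nN)^{O(1)}$.
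\end{enumerate}
\end{theorem}

Part 1 places no limit on the number or the size of the target sets. The proof uses the following lemma, proved in Appendix \ref{app:local}.

\begin{lemma}\label{lem:local}
In case (G), every guarded node $i$ has a separator in $\cA$ that involves only variables within distance three of $i$. Its order and the degrees of its coefficients are bounded in terms of $\Delta$. Its numerical coefficients are bounded in terms of $\Delta$ and $B$, and are given by rational formulas in the parameters whose size depends only on $\Delta$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:samples}]
Put $\Lambda_S=\prod_{i\in S}\Lambda_i$, and let $\psi_S=\Lambda_S^*1$ be its adjoint applied to the constant function. The measure $\Lambda_S\Pmix$ has total mass $\mu(S)=\Pr[S\subseteq\bm{T}]$, so
\[
\E\,\psi_S(\bm{V})=\mu(S).
\]
In case (D$'$) this is a matrix identity, and $|\psi_S|\le B^r$. In case (G), let $M$ be at least twice the degree of every coefficient of $\Lambda_S$. Pair $\Lambda_S\Pmix$ with $\chi(v/R)$, where $\chi$ is smooth, compactly supported and equal to $1$ near $0$. Letting $R\to\infty$ gives the identity by dominated convergence. Lemma \ref{lem:local} and the moment assumption bound the variance of $\psi_S(\bm{V})$ in terms of $\Delta,r,B$. The median-of-means estimator and a union bound over at most $(n+1)^r$ sets give Part 1.

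For Part 2, use these estimates with accuracy $\eta=\epsilon/(2m4^r)$. Start by keeping $\varnothing$. Examine each one-element extension in $I$ of each kept set of size less than $r$, and keep it if its estimate exceeds $\eta$. Kept sets have $\mu(S)>0$. There are at most $m2^r$ such sets, so at most $nm2^r$ sets are examined. Every $S$ with $\mu(S)>2\eta$ is kept, because its subsets satisfy the same inequality. Estimate $\mu$ by zero on the sets not kept. The error is then at most $2\eta$ on at most $m2^r$ sets, and zero elsewhere. Substituting into
\[
\Pr[\bm{T}\cap I=T]=\sum_{T\subseteq S\subseteq I}(-1)^{|S\setminus T|}\mu(S)
\]
gives total error at most $2\eta m4^r=\epsilon$.
\end{proof}

\textbf{Limitations and Future Directions:} As in \cite{KS}, the network is known and the interventions are perfect. Our condition does not subsume exclusion, which also covers interventions on roots and on binary variables. The constants in Theorem \ref{thm:samples} have not been optimized, and we report no experiments. We do not know whether $O(\lambda)$ states suffice in Theorem \ref{thm:states} when the in-degree is unbounded.

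\section{Conclusion}

When mechanisms depend richly enough on their parents, the edges of a causal network can do the work of excluded values. An intervention on a variable can then be concealed only if it may also take over all the parents of that variable. At every other node, the part of the population that was hit can be separated from the pooled distribution by a linear operator.

\appendix

\section{Proofs from Section \ref{sec:proof}}\label{app:main}

Write $\ad_X(A)=[X,A]=XA-AX$. This is a derivation, and expanding it gives
\begin{equation}\label{eq:ad}
X^NA-\ad_X^N(A)\in\cA X .
\end{equation}
In particular, $X^NAu=\ad_X^N(A)u$ whenever $Xu=0$. If $X=D_{T,j}$, then $\ad_X$ acts on polynomials as $\partial_j$.

\subsection{Proof of Lemma \ref{lem:type}}

For $w\in\cW_T$, the measure $e^{-h_T}w$ is the product of a measure on $C_T$ and Lebesgue measure in the free variables. So $D_{T,j}w=0$ for $j\notin T$, and $J_T$ kills $w$.

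The map $\ad_{\partial_j}$ differentiates coefficients, so it is locally nilpotent on $\cA$. Conjugation by $e^{h_T}$ is an automorphism of $\cA$, so $\ad_{D_{T,j}}$ is locally nilpotent too. By \eqref{eq:ad}, each $A\in\cA$ satisfies $D_{T,j}^NA\in J_T$ for large $N$. \qed

\subsection{Proof of Lemma \ref{lem:conflict}}

Let $c$ be the \emph{last} witness in the topological order. By symmetry, assume that $c\in T\setminus T'$, and choose $j\in\pa(c)\setminus T$. Put $X=D_{T',c}$ and $Y=D_{T,j}$. Then
\begin{equation}\label{eq:comm}
[X,Y]=\partial_c\partial_j(h_{T'}-h_T)=\partial_c\partial_j\Bigl(\sum_{l\in T\setminus T'}\log p_l-\sum_{l\in T'\setminus T}\log p_l\Bigr).
\end{equation}
A term with $l\ne c$ can contribute only if $l$ is a child of both $c$ and $j$. Such an $l\in T\setminus T'$ would have the parent $j\notin T$, and such an $l\in T'\setminus T$ would have the parent $c\notin T'$. Either would be a later witness. Hence
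\[
[X,Y]=\partial_c\partial_j\log p_c=g_c''(v_c-f_c)\,\partial_jf_c .
\]
Since $e^{-g_c}$ is integrable, $s=\deg g_c-1$ is at least $1$. The polynomial $\kappa=\ad_X^s(Y)$ is a nonzero constant multiple of $\partial_jf_c$. It does not involve $v_c$, so $\ad_X^{s+1}(Y)=0$. The Leibniz rule now gives
\[
\ad_X^{sN}(Y^N)=\frac{(sN)!}{(s!)^N}\,\kappa^N .
\]

Suppose that a nonzero module has both types. It contains $u\neq0$ with $Xu=0$, and $Y^Nu=0$ for some $N$. Applying $X^{sN}$ and using \eqref{eq:ad} gives $\kappa^Nu=0$. Thus the subspace of elements killed by a power of $\kappa$ is nonzero. It is stable under $Y$, because
\[
\kappa^{N+1}Y=Y\kappa^{N+1}-(N+1)(\partial_j\kappa)\kappa^N .
\]
So it contains $u'\ne0$ with $Yu'=0$ and $\kappa^{N'}u'=0$ for some $N'$. Let $e$ be the degree of $\kappa^{N'}$ in $v_j$. By \eqref{eq:ad},
\[
0=Y^e\kappa^{N'}u'=(\partial_j^e\kappa^{N'})\,u' .
\]
The leading-coefficient condition in (P) makes $\partial_j^e\kappa^{N'}$ a nonzero constant. Hence $u'=0$, a contradiction. \qed

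\subsection{Proof of Lemma \ref{lem:matroid}}

We use the matroid union theorem of Edmonds and Nash-Williams \cite{Sch}. For two matroids on $\Omega$ with rank functions $r_1,r_2$, the largest union of an independent set of each has size
\[
\min_{X\subseteq\Omega}\bigl(|\Omega\setminus X|+r_1(X)+r_2(X)\bigr).
\]

Let $r_1(X)$ and $r_2(X)$ be the dimensions of the restrictions of $\cN$ and $\cH$ to $X$. These are matroid rank functions. Each value is the rank of a matrix whose entries are polynomials in the mechanisms other than $p_i$. Outside a null set, every one of these ranks takes its maximum value. Fix mechanisms outside that null set.

Relabelling the states of the nodes in $\fa(i)$ maps the parameter space onto itself, so it preserves the maximum ranks. Thus both matroids are invariant under the group of relabellings, which acts transitively on $\Omega$. A uniformly random relabelling of a basis of matroid $a$ is again a basis, and contains each point with probability $r_a(\Omega)/|\Omega|$. Intersecting it with $X$ gives
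\[
r_a(X)\ge r_a(\Omega)\,|X|/|\Omega|\qquad(a=1,2).
\]
Put $\rho=(r_1(\Omega)+r_2(\Omega))/|\Omega|$, which is at most $1$ by \eqref{eq:dim}. Then
\[
|\Omega\setminus X|+r_1(X)+r_2(X)\ge|\Omega\setminus X|+\rho|X|\ge r_1(\Omega)+r_2(\Omega).
\]
So the matroids have disjoint bases $\Omega_1,\Omega_2$. Restriction to $\Omega_1$ is injective on $\cN$, and restriction to $\Omega_2$ is injective on $\cH$.

For $\phi\in\mathbb{R}^\Omega$, consider the map $(x,y)\mapsto\phi x+y$ on $\cN\times\cH$. It is injective when $\phi$ is the indicator of $\Omega_1$: vanishing on $\Omega_2$ forces $y=0$, and vanishing on $\Omega_1$ then forces $x=0$. Some maximal minor is therefore a nonzero polynomial in $\phi$, and the map is injective for almost every $\phi$. Multiplying $\phi$ by a positive function of $v_{\pa(i)}$ does not affect injectivity, since this multiplication maps $\cN$ onto itself. So the map is injective for almost every normalized table $\phi=p_i$. Fubini's theorem finishes the proof. \qed

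\section{Proofs from Section \ref{sec:states}}\label{app:states}

A polynomial in the free parameters of the mechanisms that is nonzero at one point is nonzero generically. That point may have zero or complex entries, provided each $p_i(\cdot\mid v_{\pa(i)})$ sums to one.

\subsection{Proof of Lemma \ref{lem:points}}

Fix a surjection $x\mapsto(a(x),b(x))$ from the states onto $\mathbb{Z}_{\lambda+1}^2$. Say that a configuration $v$ is \emph{consistent at $i$} if $b(v_i)=\sum_{j\in\pa(i)}a(v_j)$.

Given an allowed target $t\in C_T$, put $v_T=t$ and choose the free variables in topological order. At a free node $j$, choose $b(v_j)$ so that $v$ is consistent at $j$. Choose $a(v_j)$ so that $v$ is inconsistent at every $i\in T$ whose last free parent is $j$. There are at most $\lambda$ such nodes and each forbids one value, so a choice exists. Every node of $T$ has a free parent. The resulting configuration $v^t$ is therefore inconsistent exactly on $T$.

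Now let each $p_i(\cdot\mid v_{\pa(i)})$ be uniform on the states that give consistency at $i$. Then $\mathbb{P}_t(v^t)>0$. If $s\in C_S$ and $\mathbb{P}_s(v^t)\neq0$, then $v^t_S=s$ and $v^t$ is consistent outside $S$. So either $s=t$ or $S\supsetneq T$. When targets are ordered by the size of their sets, each matrix in the lemma is triangular with nonzero diagonal. The finitely many determinants are thus nonzero generically. \qed

\subsection{Proof of Lemma \ref{lem:linear}}\label{app:linear}

Put $q=4\lambda+1$, and let $\omega$ be a primitive $q$-th root of unity. Call $U\subseteq[n]$ \emph{rooted} if it contains all roots, each of its other nodes has a parent in $U$, and each of its nodes has at most $\lambda$ children outside $U$. Let $\cV_U$ be the space of complex functions $\mu_U(v_{[n]\setminus U})\prod_{i\in U}p_i$. We show that the sum of the $\cV_U$ over rooted $U$ is direct, first on forests and then on all graphs. We then deduce the lemma.

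\medskip\noindent
\textbf{Step 1: Forests.} \emph{Let every node have at most one parent and state space $\mathbb{Z}_q$. Let $p_i(y\mid z)=\alpha_i(y)\beta_i(z)\omega^{yz}$, with $p_i=\alpha_i$ at roots, where $\alpha_i$ and $\beta_i$ never vanish. Then the sum of the $\cV_U$ is direct.}

The map $(\mu_U)\mapsto\sum_U\mu_U\prod_{i\in U}p_i$ of a forest is the tensor product of the maps of its trees, so consider one tree. For a node $i$, let $H_i$ be the space of functions of its strict descendants. Let $X_i$ be the space of tuples $f=(\mu_U)$ indexed by the rooted sets of the subtree at $i$. Define $G_i(y):X_i\to H_i$ by evaluating $\sum_U\mu_U\prod_{l\in U\setminus\{i\}}p_l$ at $v_i=y$. We claim that there are Hilbert norms $\|\cdot\|$ on $X_i$ and $\|\cdot\|_y$ on $H_i$, one for each $y$, such that
\begin{equation}\label{eq:frame}
\|G_i(y)f\|_y\le\|f\|,\qquad \E_y\|G_i(y)f\|_y^2\ge\tfrac12\|f\|^2 ,
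\end{equation}
where $\E_y$ averages over $\mathbb{Z}_q$. At the root, the second inequality gives the required injectivity. At a leaf the claim holds with $X_i=H_i=\mathbb{C}$.

Assume the claim for each child $c$ of $i$. Let $F_c$ be the space of functions on the subtree at $c$, written as $g=(g(y))_y$ with $g(y)\in H_c$. Give it the norm $\|g\|^2=\E_y\|g(y)/\alpha_c(y)\|_y^2$. Define $L_c(z):X_c\to F_c$ by
\[
L_c(z)f=\bigl(\alpha_c(y)\,\omega^{yz}\,G_c(y)f\bigr)_y .
\]
By \eqref{eq:frame}, $\|L_c(z)f\|^2\ge\frac12\|f\|^2$. The orthogonal projection $\Pi_c(z)$ onto the image of $L_c(z)$ therefore satisfies $\Pi_c(z)\preceq2L_c(z)L_c(z)^*$. Also
\[
L_c(z)^*g=\E_y\,\omega^{-yz}G_c(y)^*\bigl(g(y)/\alpha_c(y)\bigr).
\]
Each $G_c(y)^*$ is a contraction, so Parseval's identity gives $\E_z\|L_c(z)^*g\|^2\le\|g\|^2/q$. Hence $\E_z\Pi_c(z)\preceq(2/q)\,\mathrm{Id}$.

Let $E_c=F_c\oplus X_c$ have squared norm $\|g\|^2+\eta^2\|f\|^2$, and let $N_c$ be the projection onto $F_c$. Define a surjection $M_c(z):E_c\to F_c$ by
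\[
M_c(z)(g,f)=g+\beta_c(z)L_c(z)f ,
\]
and let $Q_c(z)$ be the orthogonal projection onto its kernel. In the isometric coordinates $(g,\eta f)$, this kernel is $\{(-\beta_c(z)L_c(z)f,\eta f)\}$. Since $L_c(z)$ is injective, it tends to $\mathrm{Im}\,L_c(z)\oplus0$ as $\eta\to0$. So for any $\theta>0$ we can choose $\eta>0$ with
\begin{equation}\label{eq:kernel}
\E_zQ_c(z)\preceq(2/q)N_c+\theta\,\mathrm{Id}.
\end{equation}

A rooted set at $i$ omits at most $\lambda$ children together with their subtrees, and is rooted in the subtree of each other child. Thus $X_i$ is the sum of those summands of $\bigotimes_cE_c$ that have at most $\lambda$ factors $F_c$, and $G_i(z)$ is the restriction of $\bigotimes_cM_c(z)$. Give $X_i$ the tensor norm. For each $z$, give $F_c$ a second norm, the quotient norm induced by $M_c(z)$. Let $\|\cdot\|_z$ be the resulting tensor norm on $H_i=\bigotimes_cF_c$. Then
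\[
\|G_i(z)f\|_z^2=\Bigl\langle f,\bigotimes_c(\mathrm{Id}-Q_c(z))f\Bigr\rangle .
\]
This is at most $\|f\|^2$. The projections $Q_c(z)$ act on different factors and so commute, which makes it at least $\|f\|^2-\sum_c\langle f,Q_c(z)f\rangle$. On $X_i$ we have $\sum_cN_c\preceq\lambda\,\mathrm{Id}$. By \eqref{eq:kernel}, the average over $z$ is at least $(1-2\lambda/q-\theta|\ch(i)|)\|f\|^2$. Since $2\lambda/q<1/2$, a small $\theta$ gives \eqref{eq:frame}.

\medskip\noindent
\textbf{Step 2: All graphs.} \emph{If $k\ge qd$, the sum of the $\cV_U$ is direct for generic mechanisms.}

It suffices to find one complex parameter point at which $(\mu_U)\mapsto\sum_U\mu_U\prod_{i\in U}p_i$ is injective. Put
\[
\Gamma(y\mid z)=\frac{1+\mathbf{1}[y=0]}{1+q\,\mathbf{1}[z=0]}\;\omega^{yz},
\]
so that $\sum_y\Gamma(y\mid z)=1$. At a root, take the uniform mechanism and a surjection $v_i\mapsto y(v_i)\in\mathbb{Z}_q$. At any other node, take a surjection $v_i\mapsto(\tau(v_i),y(v_i))\in\pa(i)\times\mathbb{Z}_q$, so that each state points to one parent. Define
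\[
p_i(v_i\mid v_{\pa(i)})=\frac{\Gamma\bigl(y(v_i)\mid y(v_{\tau(v_i)})\bigr)}{|\pa(i)|\cdot n_i(v_i)},
\]
where $n_i(v_i)$ is the number of states with the same image as $v_i$. These mechanisms sum to one.

Suppose that $\sum_U\mu_U\prod_{i\in U}p_i=0$ is a nontrivial relation. Choose $U$ maximal with $\mu_U\neq0$, and $t$ with $\mu_U(t)\ne0$. Select a parent $\tau_i$ for each non-root $i$, namely one in $U$ if $i\in U$, and $\tau(t_i)$ otherwise. Restrict each variable to $q$ states, one for each value of $y$. At a non-root, choose these states to point to $\tau_i$, and to include $t_i$ when $i\notin U$. On this grid the mechanisms have the form of Step 1 for the forest with edges $\tau_i\to i$.

For a rooted set $U'$, let $U''$ consist of the nodes whose entire forest path to a root lies in $U'$. A forest child of a node of $U''$ lies in $U''$ exactly when it lies in $U'$. So $U''$ is rooted in the forest, and the mechanisms of $U'\setminus U''$ involve no variable of $U''$. The term indexed by $U'$ therefore lies in the forest space $\cV_{U''}$. If $U'=U$, then $U''=U$. If $U''=U$, then $U'\supseteq U$, so by maximality no other nonzero term has $U''=U$. Step 1 now gives $\mu_U(t)=0$, a contradiction.

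\medskip\noindent
\textbf{Step 3: Allowed targets.} We use induction on $n$, the empty network being trivial. Take generic, and in particular positive, mechanisms. Suppose that
\[
\sum_{T\in\cK_\lambda}\mu_T(v_T)\prod_{i\notin T}p_i=0 .
\]
Let $U(T)$ be the set of nodes reachable from a root by a directed path that avoids $T$. No root lies in $T$, and any child of $U(T)$ outside $U(T)$ lies in $T$. So $U(T)$ is nonempty and rooted.

For a rooted $U$, let $\partial U$ be the set of its children outside $U$, and put $R=[n]\setminus(U\cup\partial U)$. No node of $R$ has a parent in $U$. If $U(T)=U$, then $T=\partial U\cup(T\cap R)$, and the term indexed by $T$ lies in $\cV_U$. By Step 2, for each $U$,
\[
\sum_{T:\,U(T)=U}\mu_T(v_T)\prod_{i\in R\setminus T}p_i=0 .
\]
Fix the values on $\partial U$. This is now a relation in the smaller network induced on $R$, and the sets $T\cap R$ in it are distinct. A node of $T\cap R$ has a free parent, which must lie in $R$. So $T\cap R$ belongs to the menu $\cK_\lambda$ of the smaller network. Its tables consist of rows of the original tables, and only finitely many such networks arise, so generically the inductive hypothesis applies to all of them. Hence every $\mu_T$ vanishes. \qed

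\section{Proof of Lemma \ref{lem:local}}\label{app:local}

If no member of $\cK$ contains $i$, take $\Lambda_i=0$. Otherwise, list the distinct operators $D_{T,i}$ with $i\notin T\in\cK$ as $X_1,\dots,X_a$. List the distinct operators $D_{T,j}$ with $i\in T\in\cK$ and $j\in\pa(i)\setminus T$ as $Y_1,\dots,Y_b$. Since $D_{T,j}$ depends on $T$ only through $T\cap\ch(j)$, both $a$ and $b$ are at most $\Delta2^\Delta$.

Each listed operator is a partial derivative plus an affine function of variables within distance three of $i$, with coefficients bounded in terms of $\Delta$ and $B$. All their commutators are therefore bounded constants. The computation \eqref{eq:comm} shows that each $[X_\alpha,Y_\beta]$ is one of the quantities in \eqref{eq:gap}, so its absolute value is at least $1/B$.

We now repeat the proof of Lemma \ref{lem:glue} with formal symbols. Take a polynomial ring over $\mathbb{Q}$ with one indeterminate for each pair among the symbols $x_1,\dots,x_a,y_1,\dots,y_b$. Invert the indeterminates $\gamma_{\alpha\beta}$ of the pairs $(x_\alpha,y_\beta)$. Let $\mathcal{U}$ be the algebra generated by the symbols over this ring, subject to the relations that each commutator equals its indeterminate.

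The derivation $\ad_{x_\alpha}$ shortens words, so $x_\alpha$ is locally nilpotent on $\mathcal{U}/\mathcal{U}x_\alpha$. The same holds for $y_\beta$ on $\mathcal{U}/\mathcal{U}y_\beta$. A module on which both $x_\alpha$ and $y_\beta$ are locally nilpotent is zero, because $x_\alpha u=0$ and $y_\beta^Nu=0$ give
\[
0=x_\alpha^Ny_\beta^Nu=N!\,\gamma_{\alpha\beta}^N\,u .
\]
The simple-module argument of Lemma \ref{lem:glue} then yields $\Lambda\in\bigcap_\alpha\mathcal{U}x_\alpha$ with $1-\Lambda\in\bigcap_\beta\mathcal{U}y_\beta$. This is a finite expression that depends only on $(a,b)$.

Substitute the actual operators and their commutators into $\Lambda$, and call the result $\Lambda_i$. For $T\in\cK$, the space $\cW_T$ is killed by some $X_\alpha$ if $i\notin T$, and by some $Y_\beta$ if $i\in T$. So $\Lambda_i$ is a separator. For each $\Delta$ only finitely many expressions occur, and every substituted quantity is bounded in terms of $\Delta$ and $B$. This gives the stated bounds. \qed

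\section{Worked-Out Example}\label{app:example}

Let $V_3=V_1+V_2+N_3$, where $V_1,V_2,N_3$ are independent standard Gaussians. Let $\cK$ contain all proper subsets of $\{1,2,3\}$. Only node $3$ is guarded. The mixture may set $V_3$ jointly with $V_1$ in some units and jointly with $V_2$ in others, with arbitrary dependence between the assigned values. The covariance of $V_3$ with either parent is then of no use on its own.

Write $e=v_3-v_1-v_2$. Components that leave node $3$ free are killed by $X=\partial_3+e$. Components that set it are killed by $Y_1=\partial_1+v_1$ or by $Y_2=\partial_2+v_2$. We have $[X,Y_1]=[X,Y_2]=1$ and $[Y_1,Y_2]=0$, so
\[
\Lambda_3=1-\tfrac12X^2Y_1Y_2
\]
is a separator. Let $Z=V_3-V_1-V_2$. Applying the adjoint of $\Lambda_3$ to the constant function shows that every mixture over $\cK$ with finite fourth moments satisfies
\[
\Pr[3\in\bm{T}]=-\E\Bigl[(V_1+V_2)Z+\tfrac12V_1V_2\,(Z^2-1)\Bigr].
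\]
This can be checked directly. If node $3$ is free, then $Z$ is a standard Gaussian independent of $(V_1,V_2)$, and the bracket has mean $0$. If node $3$ is set and $V_1$ is free, condition on $v_2$ and $v_3$ and put $a=v_3-v_2$. The bracket then has mean $(av_2-1)-av_2=-1$, whatever the values are. The case in which $V_2$ is free is symmetric.

\end{document}
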